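# Model-Based Tensor Clustering with Arbitrary Cluster-Specific Covariances in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of tensor normal distributions are a standard model for clustering array-valued data. When each cluster has its own separable covariance, the guarantees developed for this model are local, and the corresponding problem for vectors is believed to be intractable. We show that the tensor problem is essentially as easy as a Gaussian mixture with identity covariance, provided that every mode has enough fibers. Our algorithm runs in polynomial time and needs no initial value, no bound on the means or eigenvalues, and no knowledge of the number of clusters. It recovers well separated clusters exactly from a sample whose size is nearly linear in the *sum* of the mode lengths. With a sample size nearly linear in the number of parameters, it learns an invertible change of variables that turns overlapping clusters into a low-dimensional spherical mixture. Both results depend polynomially on the inverse of the smallest cluster probability. For a bounded number of clusters and modes of comparable length, the algorithm attains the minimax rates for density estimation and excess clustering error, up to logarithmic factors.

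**Keywords:** Clustering; Gaussian mixture models; Heterogeneous covariances; Kronecker product; Minimax; Tensor.

## 1 Introduction

Many studies record an array for each subject, such as an image, a multichannel signal, or expression levels across genes and tissues. A standard way to cluster such data is to fit a mixture of tensor normal distributions, in which the covariance of a cluster is a Kronecker product of one matrix per mode (Viroli, 2011; Tait and McNicholas, 2019). This separable form is usually motivated by counting parameters. We ask whether it also makes the clustering problem easier to solve.

Mai, Zhang, Pan and Deng (2022) developed a high-dimensional theory for clusters that share one covariance. Their DEEM algorithm attains the minimax excess error for a sparse optimal rule, given two well separated clusters, bounded eigenvalues and an accurate initial value. The rate equals the vector rate of Cai, Ma and Zhang (2019), and the initial value comes from adapting the vector method of Hardt and Price (2015). Mai et al. leave open the cases where the number $K$ of clusters is larger than two, unknown, or over-specified. Cai, Zhang and Sun (2021) allow cluster-specific covariances, and prove local convergence of an EM-type algorithm when the means have low rank.

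For vectors in $\mathbb R^p$, there are serious obstacles to a global theory. General algorithms use $p^{f(K)}$ observations (Moitra and Valiant, 2010), and the improvements of Anderson et al. (2024) require zero means or a common covariance. Statistical query algorithms need $p^{\Omega(K)}$ resources (Diakonikolas et al., 2017), and $p^{\Omega(\log K)}$ even for equal weights (Diakonikolas et al., 2025). The problem is also hard under lattice assumptions (Bruna et al., 2021). Even for two clusters with a common covariance, there is evidence that efficient methods need about $p^2$ observations (Davis et al., 2021). Finally, unequal covariances slow down parameter estimation (Hardt and Price, 2015; Ho and Nguyen, 2016).

We show that these obstacles disappear for tensors. Let the observations have size $p_1\times\cdots\times p_M$, and put
$$p=\prod_m p_m,\qquad q=p/\max_m p_m,\qquad D=p+\sum_m p_m^2 .$$
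Thus $q$ is the smallest number of fibers along a mode, and $D$ is the order of the number of parameters in one cluster. In the following summary, the cluster probabilities are at least $1/\mathrm{poly}(K)$, the modes have comparable lengths, and $q$ exceeds a polynomial in $K$ and $\log n$. We suppress such polynomial factors. The means and separable covariances are arbitrary.

1. If $n\gtrsim\sum_m p_m$ and the squared separation exceeds $1+\sqrt{D/n}$, we recover $K$ and all labels in polynomial time (Theorem 1). This separation is necessary even when every covariance is known to be the identity.
2. If $n\gtrsim D$, we reduce the model, in polynomial time and with no separation condition, to spherical mixtures of low dimension (Theorem 2). Algorithms for spherical mixtures therefore transfer to the general tensor model.
3. For bounded $K$ and $n\gtrsim D$, we estimate the density at rate $\sqrt{D/n}$ with no separation condition (Theorem 3). At any fixed positive separation, we select $K$ consistently and attain excess clustering error $D/n$. An over-specified fit converges at rate $(D/n)^{1/4}$, for any fixed number of extra components (Theorem 4).

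The underlying reason is that a perturbation of a separable covariance is always spread over about $q$ directions or more. It cannot imitate a few mean shifts. Instead, it acts as a mean shift of the score of a single observation.

We build on several known ideas. Our whitening is the flip-flop iteration of Dutilleul (1999), with the determinant potential used in tensor scaling (Bürgisser et al., 2018). For a single tensor normal population, see Franks et al. (2021) and He and Cheng (2026). Recursive cutting at gaps appears in Achlioptas and McSherry (2005) and Brubaker and Vempala (2008), and spectral projection in Vempala and Wang (2004). Scores were used to detect heterogeneity by Chesher (1984) and as features by Jaakkola and Haussler (1998). Our final step adapts the Hermite moment methods of Wu and Yang (2020) and Doss et al. (2023). For spherical mixtures, He and Cheng used Hermite contractions to find a subspace in which to fit the model (see Do and Dao, 2026, Section 1.3). To our knowledge, the analysis of whitening for mixtures with $n\ll p$, the change of variables in Section 3.3, and the contraction bound in Lemma 4 are new.

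Section 2 introduces the model, Section 3 the algorithm, and Section 4 the theoretical results. Section 5 discusses limitations. All proofs are in the Supplementary Materials at the end.

## 2 The Model

### 2.1 Notation and preliminaries

The order $M\ge2$ is fixed, and tensors are identified with vectors in $\mathbb R^p$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Let $q_m=p/p_m$, so that $q=\min_m q_m$. The constants $c,C>0$ may change from line to line and depend only on $M$, unless stated otherwise.

A matrix is *separable* if it has the form $A_M\otimes\cdots\otimes A_1$. Let $A^{[m]}$ be the Kronecker product with $A$ in position $m$ and identities elsewhere. The mode-$m$ marginal $\rho_m(T)$ of a $p\times p$ matrix $T$ is defined by $\operatorname{tr}\{A\rho_m(T)\}=\operatorname{tr}(A^{[m]}T)/q_m$ for all $A$. Thus $\rho_m(xx^\top)=x_{(m)}x_{(m)}^\top/q_m$, where $x_{(m)}$ is the mode-$m$ matricization. A separable covariance satisfies
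$$\Sigma=(\operatorname{tr}\Sigma/p)^{1-M}\,\rho_M(\Sigma)\otimes\cdots\otimes\rho_1(\Sigma).\tag{2.1}$$

Let $\mathcal H$ be the space of sums $\sum_m H_m^{[m]}$ with symmetric $H_m$, and let $\Pi$ be the orthogonal projection onto it. The separable covariances are exactly the exponentials of elements of $\mathcal H$. Each $H\in\mathcal H$ can be written as $hI+\sum_mH_m^{[m]}$ with traceless $H_m$, and then $|H|^2=ph^2+\sum_mq_m|H_m|^2$. The Cauchy–Schwarz inequality gives
$$\|H\|\le\sqrt{(M+1)/q}\;|H|.\tag{2.2}$$
The same bound holds for complex $H$.

### 2.2 The heterogeneous tensor normal mixture model

We observe independent copies $X_1,\dots,X_n$ of $X$, where
$$\Pr(Y=k)=\pi_k,\qquad X\mid(Y=k)\sim N(\mu_k,\Sigma_k),\qquad \Sigma_k=\Sigma_{k,M}\otimes\cdots\otimes\Sigma_{k,1},\tag{2.3}$$
and $Y\in\{1,\dots,K\}$ is latent. With $\bar\Sigma=(\Sigma_k+\Sigma_l)/2$, the squared separation of two clusters is
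$$\Delta_{kl}=|\bar\Sigma^{-1/2}(\mu_k-\mu_l)|^2+\tfrac12|\bar\Sigma^{-1/2}(\Sigma_k-\Sigma_l)\bar\Sigma^{-1/2}|^2 .$$
It is invariant under invertible affine maps. For a common covariance it is the separation used by Mai et al.

### 2.3 Optimal clustering rule and the score

The error $\mathrm{Err}(\phi)$ of a rule $\phi$ is $\Pr\{\phi(X)\ne Y\}$ for a new observation, minimized over relabelings. The optimal rule chooses the cluster with the largest posterior probability, and its error is $\mathrm{Err}_{\rm opt}$.

To describe this rule, let $\mathcal E=\mathbb R^p\oplus\mathcal H$, which has dimension at most $D$. For $\theta=(\mu,H)\in\mathcal E$, define
$$g_\theta(x)=\mu+e^{H/\sqrt2}x,\qquad P_\theta=N(\mu,e^{\sqrt2H}),\qquad S(x)=\Big(x,\ \Pi(xx^\top-I)/\sqrt2\Big).$$
Let $f_\theta$ be the density of $P_\theta$. The map $g_\theta$ sends $P_0$ to $P_\theta$, and $S$ is the score at $\theta=0$. We write $u\cdot\theta$ for the inner product on $\mathcal E$, extended bilinearly to complex arguments.

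The *size* of a quadratic polynomial $h(x)=x^\top Qx-\operatorname{tr}Q+b^\top x+b_0$, with $Q$ symmetric, is $[h]=|Q|+|b|+|b_0|$.

**Lemma 1.** *Let $1\le r\le cq^{1/6}$. For $|u|,|\theta|\le r$,*
$$\log\{f_\theta(x)/f_0(x)\}=\theta\cdot S(x)-\theta\cdot\theta/2+e_1(x,\theta),$$
$$S(g_\theta^{-1}x)=S(x)-\theta+e_2(x,\theta),$$
$$\mathrm E_\theta\exp(u\cdot S-u\cdot u/2)=\exp\{u\cdot\theta+e_3(u,\theta)\}.$$
*The remainders extend holomorphically to complex $u,\theta$ of norm at most $r$, where $[e_1]$, $[u\cdot e_2]$ and $|e_3|$ are at most $Cr^3/\sqrt q$.*

This is local asymptotic normality in the sense of Le Cam, for one observation, with $q$ in place of the sample size. For nearby clusters, the optimal rule is almost linear in $S$, and $S$ behaves like $N(\theta,I)$.

Three difficulties remain. The clusters need not be near each other in any coordinate system. The vector $S(X)$ is far from Gaussian, since its second block is a function of its first. And the approximation error $q^{-1/2}$ may be much larger than the statistical error.

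## 3 The split-and-sphere algorithm

The algorithm is given a lower bound $w$ on the $\pi_k$, so $K\le1/w$. Put
$$\Lambda=(\log n)/w,$$
and divide the sample into $\lceil20\Lambda\rceil$ batches of equal size $N$. We grow a binary tree. Each operation at a node uses new batches, restricted to the observations that reach that node.

### 3.1 The whitening step

Center one batch at its sample mean, and rescale it so that its sample covariance $\hat T$ has trace $p$. While some $\rho_m(\hat T)$ has an eigenvalue outside $[1/2,2]$, multiply the observations by $\{\rho_m(\hat T)^{-1/2}\}^{[m]}$ and update $\hat T$. Apply the resulting affine map to all later data at the node. Model (2.3) continues to hold in the new coordinates.

**Lemma 2.** *Assume Condition (C1) of Section 4.2, and let the data at a node consist of the clusters in a set $\mathcal C$. Let $\hat\pi_k$ be their proportions in the whitening batch. With high probability the loop stops, and in the new coordinates*
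$$\rho_m(\Sigma_k+\mu_k\mu_k^\top)\preceq(8/w)I,\tag{3.1}$$
$$\sum_{l\in\mathcal C}\hat\pi_l\,\rho_m\{\Sigma_l+(\mu_l-a)(\mu_l-a)^\top\}\succeq I/3\tag{3.2}$$
*for all $m$, all $k\in\mathcal C$ and all $a\in\mathbb R^p$.*

### 3.2 The splitting step

Take a second, third and fourth batch. A statistic $h$ has a *$\tau$-gap* if two consecutive ordered values of $h$ on the fourth batch differ by more than $\tau$. In that case we cut at the midpoint of the gap and create two children.

First try $h_i(x)=|x-x_i|^2/p$ for each $x_i$ in the second batch, with $\tau_1=w/50$.

If none of these has a gap, let $A$ and $B$ be the matrices whose rows are the centered scores of the second and third batches. Let $y$ be the leading right singular vector of $AB^\top$. Try $h(x)=u\cdot S(x)$, where $u=B^\top y/|B^\top y|$, with $\tau_2=\Lambda^{M+3}$. If this has no gap either, the node is a leaf.

### 3.3 The sphering step

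At a leaf, compute the mean $\hat\mu$ and covariance $\hat T$ of a new batch. Let $\hat\Sigma$ be the right side of (2.1) with $\hat T$ in place of $\Sigma$. Apart from its scaling, this is the covariance estimator in the enhanced M-step of Mai et al. Replace $x$ by $\hat\Sigma^{-1/2}(x-\hat\mu)$.

**Lemma 3.** *Under Condition (C2) of Section 4.2, with high probability every cluster $k$ of the leaf now has law $P_{\theta_k}$ with $|\theta_k|\le R=\Lambda^{C_1}$. The constant $C_1$ depends only on $M$.*

Let $V\subset\mathcal E$ be spanned by the leading $d=\lfloor1/w\rfloor$ eigenvectors of the average of $SS^\top$ over a new batch. Let $\zeta(x)$ be the projection of $S(x)$ onto $V$. Define $\Psi(x,z)=(x',z')$ on $\mathbb R^p\times V$ by
$$t=\zeta(x)-z,\qquad x'=g_t^{-1}(x),\qquad z'=t+\zeta(x').\tag{3.3}$$
This is a bijection, with inverse $t=z'-\zeta(x')$, $x=g_t(x')$, $z=\zeta(x)-t$.

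We apply $\Psi$ to an observation and an independent standard normal $z$. It moves the cluster information into $z'$ and leaves white noise in $x'$.

### 3.4 The refinement step

For optimal rates we must remove the error $q^{-1/2}$. Fix an upper bound $\bar K\ge\max(K,2)$, and put $J=2\bar K-1$. Let $\mathcal G$ be the set of probability measures with at most $\bar K$ atoms in the ball $|\theta|\le R$. The data at a leaf have law $P_G=\int P_\theta\,dG(\theta)$ for some $G\in\mathcal G$.

A *unit product* is a function $\psi(\theta)=\prod_{j\le t}u_j\cdot\theta$ with $|u_j|=1$ and $0\le t\le J$. Define
$$\|G-G'\|_*=\sup_{\psi\ \text{unit product}}\Big|\int\psi\,d(G-G')\Big|.$$
Let $\psi^\sharp(s)=\mathrm E\,\psi(s+\mathrm iZ)$, with $Z$ standard normal, be the Hermite polynomial associated with $\psi$. If $S$ were exactly $N(\theta,I)$, then $\psi^\sharp(S)$ would be unbiased for $\psi(\theta)$.

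**Lemma 4.** *Let $1\le R\le cq^{1/6}$. For $G,G'\in\mathcal G$ and every unit product $\psi$,*
$$\Big|\mathrm E_G\psi^\sharp(S)-\mathrm E_{G'}\psi^\sharp(S)-\int\psi\,d(G-G')\Big|\le\frac{CR^C}{\sqrt q}\,\|G-G'\|_*.$$
*Moreover, $\mathrm{TV}(P_G,P_{G'})\le CR^C\|G-G'\|_*$. Here $C$ depends on $M$ and $\bar K$.*

The difference between the two biases is a small multiple of the moment distance, however close the atoms are. We can therefore remove the bias iteratively by simulation, as in indirect inference (Gouriéroux et al., 1993). Given a current estimate $G_0$, put
$$\hat m(\psi)=\int\psi\,dG_0+\hat{\mathrm E}\,\psi^\sharp(S)-\hat{\mathrm E}_0\,\psi^\sharp(S),$$
where $\hat{\mathrm E}$ averages over a batch and $\hat{\mathrm E}_0$ over $N$ simulated draws from $P_{G_0}$. One round has three parts, each with new data and new simulations. Monomials on a subspace refer to an orthonormal basis of it.

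(a) Let $U$ be spanned by the leading $\bar K$ eigenvectors of $\hat m(\theta\theta^\top)$.

(b) Let $W$ be spanned by $U$ and the vectors $\hat m(\theta\psi)$, where $\psi$ ranges over monomials on $U$ of degree less than $J$.

(c) Among $G_1\in\mathcal G$ supported on $W$, minimize the discrepancy $\max_\psi|\int\psi\,dG_1-\hat m(\psi)|$ to within $1/n$. Here $\psi$ ranges over monomials on $W$ of degree at most $J$.

Start from the point mass at zero, perform $\lceil\log n\rceil$ rounds, and call the result $\tilde G$. Then solve the last problem (c) again with at most $1,2,\dots$ atoms. Let $\hat G$ be the first solution with discrepancy at most $\Lambda^{C_2}\sqrt{D/n}$, where $C_2=C_2(M,\bar K)$.

### 3.5 The complete algorithm and implementation details

> **Algorithm 1.**
> 1. Grow the tree by whitening and splitting.
> 2. Standardize each leaf and construct its map $\Psi$.
> 3. Compute $\tilde G$ and $\hat G$ at each leaf. Let $\hat K$ be the total number of atoms of the measures $\hat G$. Let $\hat P$ mix the laws $P_{\hat G}$, mapped back to the original coordinates, with the leaf frequencies in a new batch. The rule $\hat\phi$ sends an observation to its leaf and applies the fitted optimal rule there.

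**Computation.** We count real arithmetic operations, with elementary functions, eigendecompositions and normal sampling as primitives. Let
$$\kappa=\max_{k,l}\big(\|\Sigma_k\|+|\mu_k-\mu_l|^2\big)\big/\min_k\lambda_{\min}(\Sigma_k).$$
Steps 1 and 2 take time polynomial in $n$, $p$ and $\log\kappa$. The quantity $\kappa$ enters none of the statistical bounds.

Problem (c) is semialgebraic, with size depending only on $\bar K$. Bisection and a decision procedure for the reals (Renegar, 1992) solve it in $C(\bar K)\log n$ operations. Step 3 therefore takes time $C(\bar K)\,\mathrm{poly}(n,p)$, with an exponent that does not depend on $\bar K$.

### 3.6 Benefits of the tensor form

Two features of the algorithm have no analogue for vectors. First, $\hat T$ is singular when $n<p$, so ordinary whitening is impossible. Separable whitening only uses the quadratic form of $\hat T$ on rank-one tensors, where about $\sum_mp_m$ observations per cluster make it accurate.

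Second, a small spread of the means with covariance $\Gamma_0$ resembles adding $\Gamma_0$ to the covariance of a cluster. This confounding underlies the vector lower bounds quoted in Section 1. But $\Gamma_0$ has rank less than $K$, so (2.2) gives $|\Pi\Gamma_0|\le\sqrt{(M+1)K/q}\,|\Gamma_0|$. It is almost orthogonal to every separable perturbation.

## 4 Theoretical studies

### 4.1 Parameter space and technical definitions

The parameter space consists of all models (2.3) with $\min_k\pi_k\ge w$ and positive definite factors $\Sigma_{k,m}$. Every result is uniform over this space. We assume $n\ge8$, and write $W_1,W_2$ for Wasserstein distances on $\mathcal E$.

### 4.2 Shape and sample size conditions

In each result, $C_0$ is a sufficiently large constant.

**(C1)** $n\ge\Lambda^{C_0}\sum_mp_m$ and $q\ge\Lambda^{C_0}(1+\sqrt{D/n})$.

**(C2)** $n\ge\Lambda^{C_0}D$ and $q\ge2\Lambda^{C_0}$.

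Condition (C2) implies (C1), and neither involves the means or covariances. When the modes have comparable lengths, we have $D\asymp p\lesssim q^2$. Condition (C1) then only asks that the mode lengths and $n/\sum_mp_m$ exceed a power of $\Lambda$. Some condition on $q$ is unavoidable, since $q=1$ is the vector problem.

### 4.3 Main theorems

The first result covers sample sizes far below the number of entries.

**Theorem 1.** *There are constants $C_0,C$, depending only on $M$, such that under (C1) the following holds with probability at least $1-n^{-10}$.*

1. *The leaves correspond to a partition of $\{1,\dots,K\}$ into nonempty sets. A new observation from any cluster reaches the leaf of that cluster with probability at least $1-n^{-10}$.*
2. *Clusters $k,l$ in the same leaf satisfy $\Delta_{kl}\le\Lambda^C(1+\sqrt{D/n})$.*

*In particular, if every $\Delta_{kl}$ with $k\ne l$ exceeds this bound, the tree has exactly $K$ leaves and clustering error at most $n^{-10}$.*

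To label the sample itself, train two trees on two disjoint thirds of it. Each tree labels the observations it has not seen, and the last third aligns the two labelings.

The next result describes the clusters that remain together.

**Theorem 2.** *There are constants $C_0,C$, depending only on $M$, such that under (C2) the following holds with probability at least $1-n^{-10}$. Put*
$$\varepsilon_n=\Lambda^C\{q^{-1/4}+(D/n)^{1/4}\}.$$
*At every leaf, identify $V$ with $\mathbb R^d$. For each cluster $k$ of the leaf there is $\nu_k\in\mathbb R^d$ such that, for independent $X\sim P_{\theta_k}$ and $Z\sim N(0,I_d)$,*
$$\mathrm{TV}\big\{\text{law of }\Psi(X,Z),\ N(0,I_p)\otimes N(\nu_k,I_d)\big\}\le\varepsilon_n .$$
*Moreover, $\big||\nu_k-\nu_l|^2-\Delta_{kl}\big|\le\varepsilon_n$ for clusters in the same leaf.*

Hence an algorithm that uses $m$ observations from a spherical mixture can be run on the transformed data, with an added failure probability of at most $m\varepsilon_n$. We apply this to two results on mixtures of at most $k$ Gaussians in $\mathbb R^d$ with identity covariance.

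- Liu and Li (2022, Theorem 2.5) assume weights at least $w_0$ and distances between means at least $\{\log(k/w_0)\}^{1/2+\gamma}$, for fixed $\gamma>0$. They estimate the means to inverse polynomial accuracy with $\mathrm{poly}(dk/w_0)$ observations and time. The failure probability is smaller than any inverse polynomial in $k/w_0$.
- The preprint of Do and Dao (2026, Theorem B) assumes no separation. With $\mathrm{poly}(d,k,1/\epsilon)\log(1/\delta)$ observations and time, it returns a sampler within total variation $\epsilon$ of the mixture, with probability $1-\delta$.

**Corollary 1.** *Fix $\gamma>0$. There is $C=C(M,\gamma)$ with the following property. If $0<\epsilon\le1/2$, $q\ge(\Lambda/\epsilon)^C$ and $n\ge(\Lambda/\epsilon)^CD$, then in time $\mathrm{poly}(n,p,\log\kappa)$ and with probability at least $1-\epsilon$ one can compute:*

1. *a randomized rule with clustering error at most $\epsilon$, provided that $\min_{k\ne l}\Delta_{kl}\ge C\log^{1+\gamma}\{1/(w\epsilon)\}$;*
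2. *a sampler within total variation $\epsilon$ of the law of $X$, with no separation condition.*

The two cited results are used only in this corollary. We now turn to rates for a bounded number of clusters.

**Theorem 3.** *There are constants $C_0,C_2,C$, depending only on $M$ and $\bar K$, such that under (C2), with probability at least $1-n^{-10}$, we have $\hat K\le K$ and*
$$\mathrm{TV}(\hat P,\text{law of }X)\le\Lambda^C\sqrt{D/n}.$$
*At every leaf, $W_1(\hat G,G)\le\Lambda^C(D/n)^{1/(4K-2)}$.*

**Theorem 4.** *Suppose also that $\min_{k\ne l}\Delta_{kl}\ge\Delta_0$ for an arbitrary constant $\Delta_0>0$, on which $C_0$ and $C$ may depend. With probability at least $1-n^{-10}$:*

1. *$\hat K=K$, and at every leaf the atoms and weights of $\hat G$ are within $\Lambda^C\sqrt{D/n}$ of those of $G$;*
2. *$\mathrm{Err}(\hat\phi)-\mathrm{Err}_{\rm opt}\le\Lambda^CD/n$;*
3. *at every leaf, the over-specified fit satisfies $W_2(\tilde G,G)\le\Lambda^C(D/n)^{1/4}$.*

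For two clusters, the parameter rate in Theorem 3 is $n^{-1/6}$. For two Gaussians on the line with unequal variances, the best rate is $n^{-1/12}$ (Hardt and Price, 2015). Part 3 of Theorem 4 addresses the question of Mai et al. about over-specification. For vectors with unequal covariances, one extra component slows the rate to $n^{-1/8}$, and two slow it to $n^{-1/12}$ (Ho and Nguyen, 2016).

### 4.4 Cluster separation and optimality

Suppose that $w$ is a small constant and $\max_mp_m\lesssim q$, so that $D\asymp p$. The parameter space contains the spherical mixtures, whose lower bounds therefore apply.

Exact recovery requires a squared separation of order $\log n+\sqrt{p\log n/n}$ (Ndaoud, 2022). Total variation error of order $\sqrt{p/n}$ is unavoidable even for one normal mean. The minimax excess clustering error is of order $p/n$ (Cai, Ma and Zhang, 2019). Thus the separation in Theorem 1, the density rate in Theorem 3 and the excess error in Theorem 4 are optimal up to powers of $\log n$. The exponent $1/(4K-2)$ of $n$ is also optimal (Heinrich and Kahn, 2018).

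Separation may come entirely from the covariances. A small relative change $t$ in one eigenvalue of one factor $\Sigma_{k,m}$ gives $\Delta_{kl}\approx q_mt^2/2$, even when the means are equal.

## 5 Discussion

When every mode has enough fibers, unknown cluster-specific covariances cost only factors polynomial in $\log n$ and $1/w$, relative to a spherical mixture with as many parameters.

There are three main limitations. We have not optimized the powers of $\Lambda$, and the thresholds are chosen for the proofs; we report no numerical study. We assume no sparsity, so we do not cover the regime of Mai et al. in which individual modes are much longer than $n$. Finally, we do not know the smallest $q$, as a function of $K$, for which the conclusions hold.

## Supplementary Materials

### A. Conventions and standard inequalities

"With high probability" means with failure probability at most $n^{-a_0}$, where $a_0$ is a constant large enough for all union bounds below. The exponent $C_0$ is chosen last, and no constant $C$ depends on it. Condition (C1) forces $n\ge2^{C_0}$, so $\log n$ exceeds any constant we need. It also gives $D\le n^C$. By Chernoff's bound, with high probability each cluster has at least $wN/2$ members in every batch.

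Let $h$ be a scalar or vector polynomial of degree $j$ in a Gaussian vector. Hypercontractivity (Janson, 1997, Chapter 5) gives, for $r\ge2$,
$$\|h\|_{L^r}\le r^{j/2}\|h\|_{L^2},\qquad \Pr\big(|h|>e\,r^{j/2}\|h\|_{L^2}\big)\le e^{-r}.\tag{A.1}$$
For $X\sim N(\mu,\Sigma)$ and symmetric $Q$,
$$\operatorname{var}(X^\top QX)=2\operatorname{tr}(Q\Sigma Q\Sigma)+4\mu^\top Q\Sigma Q\mu\le4\|\Sigma\|\operatorname{tr}\{Q^2(\Sigma+\mu\mu^\top)\}.\tag{A.2}$$

Let $\xi_i$ be at most $N$ independent vectors of dimension at most $n^C$, each a polynomial of bounded degree in a Gaussian vector. If $\|\mathrm E\xi_i\xi_i^\top\|\le\alpha^2$ and $\mathrm E|\xi_i|^2\le\beta^2$, then with high probability
$$\Big\|\sum_i(\xi_i\xi_i^\top-\mathrm E\xi_i\xi_i^\top)\Big\|\le\Lambda^C(\sqrt N\alpha\beta+\beta^2).\tag{A.3}$$
To see this, truncate at $|\xi_i|\le\Lambda^C\beta$ using (A.1), and apply the matrix Bernstein inequality (Tropp, 2012). The same proof applies to mixtures when the bounds hold in each component. In particular, the matrix with rows $\xi_i$ has norm at most $\Lambda^C(\sqrt N\alpha+\beta)$.

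We analyze an idealized run in which each node receives exactly the observations whose labels lie in its set $\mathcal C$. A cut along $h$ assigns cluster $k$ to the side containing $\mathrm E_kh$. We will show that each cut misroutes a new observation with probability at most $n^{-a_0}$. The actual and idealized runs then coincide by a union bound. Each cut divides $\mathcal C$ into nonempty sets, so there are at most $2K-1$ nodes and the batches suffice.

### B. Proofs of Lemmas 1 and 4

**Proof of Lemma 1.** Write $\theta=(\mu,H)$, $u=(a,Q)$, $\Sigma=e^{\sqrt2H}$ and $\epsilon=r/\sqrt q$. By (2.2), the operator norms of $H$ and $Q$ are $O(\epsilon)$. Hence, for bounded real $s$,
$$e^{sH}=I+sH+O(\epsilon r)\ \text{in Frobenius norm},\qquad \operatorname{tr}(e^{sH}-I-sH)=\tfrac{s^2}2\operatorname{tr}H^2+O(\epsilon r^2).$$
These estimates, and those below, hold for complex arguments.

In the representation that defines size, $\log(f_\theta/f_0)$ has quadratic coefficient $(I-\Sigma^{-1})/2=H/\sqrt2+O(\epsilon r)$ and linear coefficient $\Sigma^{-1}\mu=\mu+O(\epsilon r)$. Its constant is
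$$\tfrac12\operatorname{tr}(I-\Sigma^{-1}-\sqrt2H)-\tfrac12\mu^\top\Sigma^{-1}\mu=-\theta\cdot\theta/2+O(\epsilon r^2).$$
This bounds $e_1$.

With $F=\Sigma^{-1/2}$, we have
$$u\cdot S(g_\theta^{-1}x)=a^\top F(x-\mu)+\{(x-\mu)^\top FQF(x-\mu)-\operatorname{tr}Q\}/\sqrt2 .$$
The quadratic coefficient is $Q/\sqrt2+O(\epsilon r)$, and the linear coefficient is $Fa-\sqrt2FQF\mu=a+O(\epsilon r)$. The constant is
$$-a^\top F\mu+\{\mu^\top FQF\mu+\operatorname{tr}Q(F^2-I)\}/\sqrt2=-u\cdot\theta+O(\epsilon r^2).$$
This bounds $e_2$.

Finally, put $Q'=\sqrt2Q$ and $b=a+Q'\mu$. The Gaussian integral gives
$$\log\mathrm E_\theta e^{u\cdot S}=a^\top\mu+\tfrac12\mu^\top Q'\mu+\tfrac12b^\top(\Sigma^{-1}-Q')^{-1}b+\tfrac12\operatorname{tr}\{(\Sigma-I)Q'\}+\sum_{j\ge2}\frac{\operatorname{tr}\{(\Sigma Q')^j\}}{2j}.$$
Up to errors $O(\epsilon r^2)$, the five terms equal $a^\top\mu$, $0$, $a^\top a/2$, $\operatorname{tr}(HQ)$ and $\operatorname{tr}(Q^2)/2$. This bounds $e_3$. All the expressions are holomorphic. ∎

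We record some consequences for real $\theta,\theta_k,\theta_l$ of norm at most $R\le cq^{1/6}$. Computing the mean and using (A.2), every quadratic polynomial satisfies
$$\|h\|_{L^2(P_\theta)}\le CR^2[h].\tag{B.1}$$
The expansion of $e^{\sqrt2H}$ gives
$$\Delta_{kl}=|\theta_k-\theta_l|^2+O(R^3/\sqrt q).\tag{B.2}$$

By Lemma 1 with $r=2R$ and Cauchy's estimate, derivatives of $\theta\mapsto\log f_\theta$ of order $j\ge1$ in unit directions have size at most $C_jR^2$. A derivative of $f_\theta$ is $f_\theta$ times a sum of products of these polynomials. So (B.1), (A.1) and Hölder's inequality show that, for every Borel set $\mathcal A$,
$$\text{the derivatives of order $j$ of }\theta\mapsto P_\theta(\mathcal A)\text{ are bounded by }C_jR^{4j}.\tag{B.3}$$

For a unit product $\psi$ of degree $t$, put $u_z=\sum_jz_ju_j$. Its bias is
$$b_\psi(\theta):=\mathrm E_\theta\psi^\sharp(S)-\psi(\theta)=\partial_{z_1}\cdots\partial_{z_t}\big[e^{u_z\cdot\theta}\{e^{e_3(u_z,\theta)}-1\}\big]_{z=0}.$$
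Cauchy's estimate on $|z_j|=1/(tR)$ gives
$$|b_\psi|\le C_tR^{t+3}/\sqrt q\quad\text{on the complex ball of radius }2R.\tag{B.4}$$
In particular,
$$|\mathrm E_\theta S-\theta|+\|\mathrm E_\theta SS^\top-I-\theta\theta^\top\|\le CR^5/\sqrt q.\tag{B.5}$$

**Proof of Lemma 4.** Let $b$ be a smooth function whose derivatives of order at most $J$, in unit directions, are bounded by $\beta$ on the ball of radius $R$. We claim that
$$\Big|\int b\,d(G-G')\Big|\le CR^J\beta\,\|G-G'\|_*.\tag{B.6}$$
List the atoms of $G$ and $G'$ as $\vartheta_0,\dots,\vartheta_J$, with repetitions if necessary. The Kergin polynomial
$$\mathcal K(\theta)=\sum_{j=0}^J\int_{\triangle_j}\nabla^jb\Big(\sum_{i=0}^js_i\vartheta_i\Big)[\theta-\vartheta_0,\dots,\theta-\vartheta_{j-1}]\,ds,$$
where $\triangle_j$ is the standard simplex with volume $1/j!$, agrees with $b$ at every $\vartheta_i$ (Micchelli, 1980). Expand it in an orthonormal basis of the span of the atoms, which has dimension at most $2\bar K$. There are at most $C$ monomials. Each is a unit product, with a coefficient of magnitude at most $CR^J\beta$. This proves (B.6).

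By (B.4) and Cauchy's estimate, we may apply (B.6) to $b_\psi$ with $\beta=CR^{J+3}/\sqrt q$. This gives the first assertion. Applying it to $P_\theta(\mathcal A)$ and using (B.3) gives the second. ∎

### C. Proofs of Lemma 2, Theorem 1 and Lemma 3

**Proof of Lemma 2.** Let $Z_i=\Sigma_k^{-1/2}(X_i-\mu_k)$ for the $N_k$ members of cluster $k$. With high probability, every rank-one unit tensor $v$ satisfies
$$\Big|N_k^{-1}\sum_i(v^\top Z_i)^2-1\Big|\le\tfrac14,\qquad\Big|N_k^{-1}\sum_iv^\top Z_i\Big|\le\tfrac14 .$$
Indeed, these quantities are values of multilinear forms in at most $2M$ unit vectors. The norm of such a form is at most twice its maximum over a product of $1/(4M)$-nets. This product has $\exp(C\sum_mp_m)$ points, so Bernstein's inequality and (C1) suffice.

It follows that $N_k^{-1}\sum_i(\alpha+\beta v^\top Z_i)^2$ lies between $\frac12$ and $\frac32$ times $\alpha^2+\beta^2$, for all real $\alpha,\beta$. Separable matrices preserve rank-one tensors, and $u^\top\rho_m(T)u$ is an average of $v^\top Tv$ over rank-one tensors $v$. Therefore, *simultaneously* for all separable affine changes of coordinates and all centers $a$,
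$$\tfrac12\rho_m(T_{k,a})\preceq\rho_m(\hat T_{k,a})\preceq\tfrac32\rho_m(T_{k,a}).\tag{C.1}$$
Here $T_{k,a}$ and $\hat T_{k,a}$ are the population and sample second moments of cluster $k$ about $a$.

Let $g$ be the accumulated linear map. Each update preserves $\operatorname{tr}\hat T=p$, so the eigenvalues $\lambda_j$ of $\rho_m(\hat T)$ have mean one. An update increases $p^{-1}\log\det g$ by
$$\frac1{2p_m}\sum_j(\lambda_j-1-\log\lambda_j)\ge\frac1{12p_m}.$$
In terms of the original parameters, (C.1) and the arithmetic–geometric mean inequality give $(\det g)^{2/p}\le2/\min_k\lambda_{\min}(\Sigma_k)$ throughout. Initially, (C.1) gives $(\det g)^{2/p}\ge\frac23/\max_{k,l}(\|\Sigma_k\|+|\mu_k-\mu_l|^2)$. So there are at most $6\max_mp_m\log(3\kappa)$ updates.

At termination, (3.1) follows from $\rho_m(\hat T)\preceq2I$, $\hat\pi_k\ge w/2$ and (C.1) with $a=0$. Inequality (3.2) follows from $\sum_l\hat\pi_l\hat T_{l,a}\succeq\hat T$, $\rho_m(\hat T)\succeq I/2$ and (C.1). ∎

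**Proof of Theorem 1.** Condition on the whitening batch, and put $c_k=\operatorname{tr}\Sigma_k/p$. By (2.1) and (3.1),
$$c_k+|\mu_k|^2/p\le8/w,\qquad\|\Sigma_k\|\le\min\{8q/w,\ c_k^{1-M}(8/w)^M\}.\tag{C.2}$$
For the bound $8q/w$, use (3.1) on the longest mode and $\|\rho_m(\Sigma_k)\|\le c_kp_m$ on the others.

*Step 1: gaps.* Suppose that a statistic $h$, fixed before the fourth batch, satisfies $|h-\mathrm E_kh|\le\tau/8$ with high probability in each cluster $k\in\mathcal C$. Then the midpoint of a $\tau$-gap is more than $3\tau/8$ from every $\mathrm E_kh$, and there are clusters on both sides. The cut therefore has the properties required in Section A. If there is no gap, consecutive values of $\mathrm E_kh$ differ by at most $5\tau/4$, so
$$\max_{k,l\in\mathcal C}|\mathrm E_kh-\mathrm E_lh|\le2K\tau.\tag{C.3}$$

*Step 2: distances.* With high probability, all $|x_i|^2\le C\Lambda p$. By (A.2) and (C.2), $\operatorname{var}_k(h_i)\le C\Lambda^2/\max_mp_m$. Since $\max_mp_m\ge q^{1/(M-1)}$, (A.1) shows that Step 1 applies to every $h_i$.

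Suppose that some $c_k<1/12$. By Markov's inequality and independence, with high probability some $x_i$ from cluster $k$ has $|x_i-\mu_k|^2\le2c_kp$. Then $\mathrm E_kh_i<1/4$. Taking traces in (3.2) with $a=x_i$ gives $\max_l\mathrm E_lh_i\ge1/3$. Since $2K\tau_1\le1/25$, (C.3) fails, and a distance statistic has a gap. From now on we may assume that all $c_k\ge1/12$.

*Step 3: noise in the scores.* Now $\|\Sigma_k\|\le Cw^{-M}$. Write $Q\in\mathcal H$ as $\sum_mQ_m^{[m]}$ with $\sum_mq_m|Q_m|^2=|Q|^2$. Since $Q^2\preceq M\sum_m(Q_m^2)^{[m]}$, (3.1) gives
$$\operatorname{tr}\{Q^2(\Sigma_k+\mu_k\mu_k^\top)\}\le8M|Q|^2/w .$$
By (A.2), $\operatorname{cov}_k(S)\preceq\sigma^2I$ with $\sigma=\Lambda^{M+1}$. So Step 1 applies to $u\cdot S$ with threshold $\tau_2$.

*Step 4: the spectral statistic.* Let $s_k=\mathrm E_kS$, $\Gamma=\max_{k,l\in\mathcal C}|s_k-s_l|$ and $\gamma=\Gamma+1+\sqrt{D/N}$. Condition on the labels, and write $A=A_0+E$ and $B=B_0+F$, where $A_0,B_0$ are the expectations. Then $\|A_0\|,\|B_0\|\le\sqrt N\Gamma$.

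The matrices $E,F$ are obtained by centering matrices with independent rows, and centering does not increase norms. By (A.3), $\|B\|\le\Lambda^C\sqrt N\gamma$. Conditionally on $B$, (A.3) with $\alpha=\sigma\|B\|$ and $\beta=\sigma\sqrt N\|B\|$ bounds $EB^\top$. The same argument bounds $FA_0^\top$. We obtain
$$\|EB^\top\|+\|A_0F^\top\|\le\Lambda^CN\gamma .$$

Let $k,l$ attain $\Gamma$. In each of the two batches, the contrast vector that averages over cluster $k$ and subtracts the average over cluster $l$ has squared norm at most $4/(wN)$. Evaluating $A_0B_0^\top$ on these two vectors gives $\|A_0B_0^\top\|\ge wN\Gamma^2/4$. Consequently,
$$|A_0B^\top y|\ge\|AB^\top\|-\|EB^\top\|\ge wN\Gamma^2/4-\Lambda^CN\gamma .$$
If there is no gap, (C.3) gives $|A_0B^\top y|\le2K\tau_2\sqrt N\,\|B\|\le\Lambda^CN\gamma$. Hence $\Gamma^2\le\Lambda^C\gamma$ at a leaf, which implies
$$\Gamma^2\le\Lambda^C(1+\sqrt{D/n}).\tag{C.4}$$

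*Step 5: from scores to parameters.* Since $s_k=(\mu_k,\Pi(\Sigma_k+\mu_k\mu_k^\top-I)/\sqrt2)$, we have $|\mu_k-\mu_l|\le\Gamma$. Also $\sqrt{q_m}|\rho_m(T)|\le|\Pi T|$ for symmetric $T$, and (3.1) gives $\|(\mu_k)_{(m)}\|^2\le8q_m/w$. Therefore
$$|\rho_m(\Sigma_k)-\rho_m(\Sigma_l)|\le\frac{\sqrt2\,\Gamma}{\sqrt{q_m}}+\frac{2\Gamma\sqrt{8q_m/w}}{q_m}\le\frac{C\Gamma}{\sqrt{wq_m}}.\tag{C.5}$$
Use (3.2) with $a=\mu_k$. By (C.4), (C.5) and (C1),
$$I/4\preceq\rho_m(\Sigma_k)\preceq(8/w)I.$$
By (2.1), the eigenvalues of $\Sigma_k$ lie in $[\Lambda^{-C},\Lambda^C]$. Taking traces in (C.5) gives $|c_k-c_l|\le C\Gamma/\sqrt{wp}$. Changing one factor of (2.1) at a time yields
$$|\Sigma_k-\Sigma_l|\le\Lambda^C\Big\{\sqrt p\,|c_k-c_l|+\sum_m\sqrt{q_m}\,|\rho_m(\Sigma_k-\Sigma_l)|\Big\}\le\Lambda^C\Gamma .$$
Thus $\Delta_{kl}\le\Lambda^C\Gamma^2$, and (C.4) completes the proof. ∎

**Proof of Lemma 3.** Under (C2), $\Gamma\le\Lambda^C$. By Step 3 and (A.1), the average score of the new batch is within $\Gamma+\Lambda^C\sqrt{D/n}\le\Lambda^C$ of every $s_k$. This average has the same form as $s_l$, with $(\hat\mu,\hat T)$ in place of $(\mu_l,\Sigma_l)$. The calculation in Step 5 gives
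$$|\hat\mu-\mu_k|\le\Lambda^C,\qquad|\rho_m(\hat T-\Sigma_k)|\le\Lambda^C/\sqrt{q_m}.$$
Hence the eigenvalues of $\hat\Sigma$ lie in $[\Lambda^{-C},\Lambda^C]$, and $|\hat\Sigma-\Sigma_k|\le\Lambda^C$.

The separable matrix $\hat\Sigma^{-1/2}\Sigma_k\hat\Sigma^{-1/2}$ is thus within Frobenius distance $\Lambda^C$ of $I$, and its eigenvalues are at least $\Lambda^{-C}$. Its logarithm lies in $\mathcal H$ and has norm at most $\Lambda^C$. The standardized mean also has norm at most $\Lambda^C$. ∎

### D. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** *Step 1: the subspace.* By (B.5) and (A.3), the average of $SS^\top-I$ is within
$$\eta=\Lambda^C(q^{-1/2}+\sqrt{D/n})$$
of $\int\theta\theta^\top dG$ in operator norm. The latter matrix has rank at most $d$. By Weyl's inequality, $\int(u\cdot\theta)^2dG\le2\eta$ for every unit $u\perp V$.

Let $\nu_k$ be the projection of $\theta_k$ onto $V$. Then $|\theta_k-\nu_k|^2\le2\eta/w$. The assertion about $\Delta_{kl}$ follows from (B.2). By (B.3), $\mathrm{TV}(P_{\theta_k},P_{\nu_k})\le\Lambda^C\sqrt\eta$. It remains to treat $X\sim P_\nu$ with $\nu\in V$ and $|\nu|\le R$.

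*Step 2: two densities.* Both $(x,z)$ and $(x',z')$ are in bijection with $(x,t)$, so we may compare laws in these coordinates. Let $\varphi$ be the standard normal density on $V$. If $(x,z)\sim P_\nu\otimes N(0,I)$, then $(x,t)$ has density
$$F_1(x,t)=f_\nu(x)\,\varphi\{\zeta(x)-t\}.$$
If $(x',z')\sim P_0\otimes N(\nu,I)$, then $(x',t)$ has density $f_0(x')\varphi\{t+\zeta(x')-\nu\}$. Substituting $x=g_t(x')$ for each fixed $t$ gives the density
$$F_2(x,t)=f_t(x)\,\varphi\{t+\zeta(g_t^{-1}x)-\nu\}.$$
Insert the first two expansions of Lemma 1, and let $\bar e_2$ be the projection of $e_2(x,t)$ onto $V$. The leading terms are symmetric in $t$ and $\nu$, so they cancel:
$$\log(F_1/F_2)=e_1(x,\nu)-e_1(x,t)+\bar e_2\cdot\{\zeta(x)-\nu\}+|\bar e_2|^2/2 .$$

*Step 3: uniform control.* Under $F_1$, (B.5) and (A.1) give $|\zeta(x)|,|t|\le r=\Lambda^C$ with high probability. Since $t$ depends on $x$, we bound the remainders uniformly over the ball of radius $r$ in $V$.

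For fixed $t$, Lemma 1 and (B.1) bound their $L^2(P_\nu)$ norms by $\Lambda^C/\sqrt q$. On the event $|x|\le n^C$, the formulas in Section B show that they are $n^C$-Lipschitz in $t$. A net whose mesh is a sufficiently small inverse power of $n$ has at most $\exp(Cd\log n)\le\exp(C\Lambda)$ points. Applying (A.1) with a moment of order $C\Lambda$ at each point shows that, with high probability,
$$|\log(F_1/F_2)|\le\Lambda^C/\sqrt q .$$
Finally, $\mathrm{TV}(F_1,F_2)\le\mathrm E_{F_1}\min\{1,|\log(F_1/F_2)|\}$. ∎

**Proof of Corollary 1.** At each leaf, run the cited algorithm on the $z'$ coordinates of a new batch. It uses a number $m$ of observations that is polynomial in $1/(w\epsilon)$. For large $C$, the batch contains enough observations and $Km\varepsilon_n\le\epsilon/10$.

For part 1, use the result of Liu and Li with $w_0=w\epsilon/10$, $k=\lceil1/w_0\rceil$ and $\gamma/2$ in place of $\gamma$. Assign $z'$ to the nearest estimated mean. In the spherical model this errs with probability at most $K\exp(-c\min_{k\ne l}\Delta_{kl})\le\epsilon/2$. Theorems 1 and 2 add at most $n^{-10}+\varepsilon_n$.

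For part 2, use the result of Do and Dao with accuracy $\epsilon/2$ and $\delta=w\epsilon/10$. To sample, choose a leaf with its empirical frequency, draw $z'$ from its sampler, and draw $x'\sim N(0,I_p)$. Apply $\Psi^{-1}$ and undo the affine maps. Theorem 2 and the triangle inequality give the bound. ∎

### E. Proofs of Theorems 3 and 4

Constants may now depend on $\bar K$, and in Theorem 4 also on $\Delta_0$.

**Proof of Theorem 3.** Consider one round, and put
$$\eta=\Lambda^C\big(q^{-1/2}\|G-G_0\|_*+\sqrt{D/n}\big).$$
With high probability, the errors of $\hat m$ are at most $\eta$ in operator norm in (a), in Euclidean norm in (b), and in absolute value in (c). Indeed, Lemma 4 bounds the bias uniformly over unit products. Inequality (A.3) bounds the sampling error in (a). In (b) and (c), each coordinate of each summand has second moment at most $\Lambda^C$ in every component, by (B.5) and (A.1). Truncation and Hoeffding's inequality bound its sampling error by $\Lambda^C/\sqrt n$.

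As in Section D, Weyl's inequality gives
$$\int\operatorname{dist}(\theta,U)^2\,dG\le2\bar K\eta.\tag{E.1}$$
Let $G_W$ be the image of $G$ under the projection $\Pi_W$ onto $W$. We claim that $\|G-G_W\|_*\le\Lambda^C\eta$.

Write $\theta=v+y$ with $v\in U$ and $y\perp U$, so that $\Pi_W\theta=v+\Pi_Wy$. For a unit product $\psi$, expand $\psi(v+y)-\psi(v+\Pi_Wy)$ according to the number of factors involving $y$.

- Terms with no such factor cancel.
- Terms with at least two integrate to at most $\Lambda^C\eta$, by (E.1).
- Terms with exactly one integrate to bounded linear combinations of $u\cdot(I-\Pi_W)\int\theta\chi\,dG$, where $\chi$ is a monomial on $U$ of degree less than $J$. Each is at most $\eta$ in magnitude, because $\hat m(\theta\chi)\in W$.

This proves the claim.

The measure $G_W$ is feasible in (c) and has discrepancy at most $\eta$. Since $\dim W\le C$, we get $\|G_1-G_W\|_*\le C\eta$. Therefore
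$$\|G_1-G\|_*\le\Lambda^Cq^{-1/2}\|G_0-G\|_*+\Lambda^C\sqrt{D/n}.$$
Under (C2), the first coefficient is at most $1/e$. The initial distance is at most $R^J$, so in the last round $\eta\le\Lambda^C\sqrt{D/n}$.

Choose $C_2$ so that the selection threshold exceeds $\eta+1/n$. Then $\hat G$ has no more atoms than $G_W$, and hence no more than $G$. Moreover,
$$\max\{\|\tilde G-G\|_*,\|\hat G-G\|_*\}\le\delta:=\Lambda^C\sqrt{D/n}.\tag{E.2}$$
The leaf frequencies have error at most $\Lambda^C/\sqrt n$, so Lemma 4 gives the total variation bound.

For the last assertion we use two known facts about probability measures with at most $K$ atoms. On $[-1,1]$, if their first $2K-1$ moments differ by at most $\delta$, their $W_1$ distance is $O(K\delta^{1/(2K-1)})$ (Wu and Yang, 2020, Proposition 1). On $\mathbb R^j$, their $W_1$ distance is at most $K^2\sqrt j$ times the largest such distance between one-dimensional projections (Doss et al., 2023, Lemma 3.1). Rescale by $R$, and apply these facts in the span of the atoms, where $j\le2K$. ∎

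**Proof of Theorem 4.** *Parts 1 and 3.* By (B.2), distinct atoms of $G$ have squared distance at least $\Delta_0/2$. Let $G'$ be either $\tilde G$ or $\hat G$. Let $r(\theta)=\min_k|\theta-\theta_k|$, and let $\mathcal V_k$ be the Voronoi cell of $\theta_k$.

The polynomial $\prod_k|\theta-\theta_k|^2$ vanishes on the support of $G$ and is at least $c\,r(\theta)^2$. By (B.6) and (E.2),
$$\int r^2\,dG'\le\Lambda^C\delta.\tag{E.3}$$
Put
$$y_k(\theta)=\prod_{l\ne k}\frac{|\theta-\theta_l|^2}{|\theta_k-\theta_l|^2},\qquad\ell_k=3y_k^2-2y_k^3 .$$
Then $\ell_k(\theta_l)=1(k=l)$ and $\nabla\ell_k(\theta_l)=0$. Taylor's theorem gives $|\ell_k-1_{\mathcal V_k}|\le\Lambda^Cr^2$ on the ball of radius $R$. Apply (B.6) to $\ell_k$ and to $\ell_k(\theta)\,u\cdot(\theta-\theta_k)$ for unit $u$. With (E.3), this gives
$$|G'(\mathcal V_k)-G(\{\theta_k\})|+\Big|\int_{\mathcal V_k}(\theta-\theta_k)\,dG'\Big|\le\Lambda^C\delta.\tag{E.4}$$
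Inequalities (E.3) and (E.4) imply $W_2^2(G',G)\le\Lambda^C\delta$, which is part 3.

By (E.4), every cell has $\hat G$-mass at least $w/2$. Since $\hat G$ has no more atoms than $G$, each cell contains exactly one. Part 1 now follows from (E.4).

*Part 2.* Revealing the leaf of $Y$ can only decrease the optimal error. By Theorem 1, it suffices to bound the excess error within each leaf.

Let $h=\log\{\pi_kf_{\theta_k}/(\pi_lf_{\theta_l})\}$ for two clusters of the leaf, and let $\hat h$ be its fitted version. If the optimal rule chooses $k$ and the fitted rule chooses $l$, then $0\le h\le|\hat h-h|$. Since $1-e^{-h}\le\min(h,1)$, this event contributes at most
$$\mathrm E_k\big\{\min(h,1)\,1(0\le h\le|\hat h-h|)\big\}\tag{E.5}$$
to the excess error. Part 1 and the derivative bounds in Section B give $[\hat h-h]\le\Lambda^C\delta$. By (B.1) and (A.1), $|\hat h-h|\le\tau=\Lambda^C\delta$ with high probability.

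Under cluster $k$, write $h=b_0+\sum_j(\lambda_jZ_j^2+b_jZ_j)$ with independent standard normal $Z_j$. By (2.2), all $|\lambda_j|\le\lambda=CR/\sqrt q$. By Lemma 1 and (B.5), the variance $v=\sum_j(2\lambda_j^2+b_j^2)$ is at least $\Delta_0/4$. Using $\log(1+x)\ge x/(1+x)$, we have
$$|\mathrm E_ke^{\mathrm ith}|=\prod_j(1+4\lambda_j^2t^2)^{-1/4}\exp\Big\{-\frac{b_j^2t^2}{2(1+4\lambda_j^2t^2)}\Big\}\le\exp\Big\{-\frac{vt^2}{2(1+4\lambda^2t^2)}\Big\}.$$
The right side is at most $e^{-vt^2/4}+e^{-v/(16\lambda^2)}$, and the second term is at most $1/n$ under (C2). Esseen's concentration inequality (Petrov, 1995, Chapter 1) gives
$$\Pr{}_k(0\le h\le\tau)\le C\tau\int_{-1/\tau}^{1/\tau}|\mathrm E_ke^{\mathrm ith}|\,dt\le C(\tau+1/n).$$
Thus (E.5) is at most $C\tau(\tau+1/n)+n^{-a_0}\le\Lambda^CD/n$. Summing over pairs of clusters completes the proof. ∎
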